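# On the communication cost of dual-rate consensus under transmission delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the dual-rate consensus scheme of Umsonst and Ferizbegovic can be improved by changing when the agents transmit. The graph is connected and undirected, the delay is constant, and the gain lies in $(0,1)$. The task is to halve the disagreement across the edges from every initial state. We prove a lower bound on time and broadcasts that covers all transmission schedules, including event-triggered ones. We then show that fixed individual sampling period ratios, computed from a semidefinite program, attain the whole trade-off between time and broadcasts up to an absolute constant. For $n$ agents and gains up to $1/2$, no schedule saves more than a factor $O(n^{7/9})$ in broadcasts over the best common ratio. An explicit family of graphs shows that the exponent $7/9$ is sharp.

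## I. Introduction

In networked consensus, a controller can often be updated much faster than measurements can be exchanged. Umsonst and Ferizbegovic [1] study this situation for single integrators whose broadcasts arrive with a delay. All of their agents share one sampling period ratio, which is tuned to improve the contraction per round of broadcasts. They leave individual ratios for future work. A common sampling time for delayed consensus is also optimized by López-Martínez *et al.* [2], and Voland *et al.* [3] add extra updates on a subgraph to a periodic scheme.

Event-triggered broadcasting [4] is the other standard way to save bandwidth. Meister *et al.* [5] show that it can lose to periodic broadcasting in a particular noise-driven consensus problem. To know how much room remains in [1], one needs a bound for all triggering rules on a given graph.

The closest results concern undelayed averaging in which one vertex is updated at a time. Florescu *et al.* [6], building on Paterson *et al.* [7], use an energy argument to bound the number of adaptively chosen moves needed to spread mass on lattices. Amir *et al.* [8] prove lower bounds for arbitrary update sequences, including one of order $n^3$ on the cycle. Upper bounds are known for greedy coordinate selection [9] and for random selection with probabilities given by a semidefinite program [10], [11]. Our lower bound adapts the energy idea of [6], and our matrix inequality is the one that governs random selection in [11]. These works do not provide matching bounds on every graph, under delays, for time and broadcasts jointly.

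We make three contributions. First, we prove a single inequality that limits the progress of any schedule in terms of the elapsed time and each agent's number of broadcasts. Second, we match it with periodic schedules. For halving the edge disagreement from the worst initial state, event triggering therefore gains at most an absolute constant. Third, we show that, for gains up to $1/2$, the largest possible saving in broadcasts over the scheme of [1] has order $n^{7/9}$.

Section II states the model, Section III gives the lower bound, and Section IV gives the matching schedules. Section V contains examples and Section VI concludes.

*Notation:* Inequalities and absolute values of vectors are taken entrywise. We write $j\sim i$ if $j$ is a neighbor of $i$, and $\mathbf 1$ for the all-ones vector. The symbols $c$, $c_0$ and $C$ denote positive absolute constants, and $c$ and $C$ may change between occurrences. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are also absolute.

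## II. Problem Formulation

**Assumption 1.** The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, undirected and connected, with $n\ge2$ vertices. The gain is $\epsilon\in(0,1)$ and the delay is an integer $h\ge0$.

Let $A$ be the adjacency matrix, $D=\mathrm{diag}(d_1,\dots,d_n)$ the degree matrix, $P=D^{-1}A$ and $L=I-P$. The eigenvalues of $L$ are $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}\le2$. We set
$$q=1-\epsilon,\qquad H=h+1/\epsilon .$$

A *schedule* assigns to each agent $i$ a set $S_i$ of nonnegative integer broadcast times, with $0\in S_i$. Let $y_i(k)$ be the value of $x_i$ at the last time in $S_i\cap[0,k]$. Let $B_i(k)$ be the number of elements of this set.

**Assumption 2.** The agents rest until the first broadcasts arrive, so $x(k)=x(0)$ for $k\le h$. From then on they use the controller of [1]:
$$x(k+1)=q\,x(k)+\epsilon P\,y(k-h),\qquad k\ge h. \tag{1}$$

A schedule is *periodic* if $S_i=\{0\}\cup\{\phi_i,\phi_i+N_i,\phi_i+2N_i,\dots\}$, with individual ratios $N_i$ and offsets $\phi_i$. It has a *common ratio* if $N_i=N$ and $\phi_i=0$ for all $i$. The latter is the setting of [1].

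We measure disagreement by the seminorm $\Phi$, where
$$\Phi(f)^2=f^\top DLf=\sum_{\{i,j\}\in\mathcal E}(f_i-f_j)^2 .$$
With $\|f\|_D^2=f^\top Df$, the spectral theorem gives
$$\|Pf\|_D\le\|f\|_D,\quad \Phi(Pf)\le\Phi(f),\quad \Phi(f)^2\le2\|f\|_D^2,\quad \lambda_1\Phi(f)^2\le\|Lf\|_D^2\le2\Phi(f)^2 .$$
As in [1], the consensus value is not prescribed.

We call a pair $(K,B)$ *achievable* if for every $x(0)$ there are a schedule and a time $k\le K$ with
$$\Phi(x(k))\le\tfrac12\Phi(x(0))\qquad\text{and}\qquad \sum_iB_i(k)\le B. \tag{2}$$
The schedule may depend on $x(0)$ in any way. Hence all event-triggered, self-triggered and centralized rules are included. A fixed schedule *achieves* $(K,B)$ if it serves for every $x(0)$.

**Problem 1.** Characterize the achievable pairs up to absolute constants, and find schedules that achieve them.

**Problem 2.** Determine the largest factor by which any schedule can reduce the number of broadcasts needed with a common ratio.

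## III. Limits of Arbitrary Schedules

The following inequality is the source of all our lower bounds.

**Theorem 1.** *Under Assumptions 1 and 2, every schedule, every initial state $x(0)=f$ and every $K\ge1$ satisfy*
$$\Phi(f)\,\Phi(x(K))\ \ge\ \Phi(f)^2-2\sum_{i}\min\Big\{B_i(K),\frac{4K}{H}\Big\}\,d_i\,(Lf)_i^2 .$$

*Proof.* See Appendix A. ∎

In this bound, an agent gains nothing from broadcasting more often than once every $H/4$ steps. If (2) holds, then
$$\Phi(f)^2\le4\sum_i\min\{B_i(k),4K/H\}\,d_i(Lf)_i^2. \tag{3}$$

**Corollary 1.** *Every achievable pair has $K\ge H/(16\lambda_1)$. If only common ratios are allowed, then also $B\ge n/(4\lambda_1)$.*

*Proof.* Apply (3) to an eigenvector $f$ for $\lambda_1$, for which $\sum_id_i(Lf)_i^2=\lambda_1\Phi(f)^2$. With a common ratio, all $B_i(k)$ are equal. ∎

Inequality (3) motivates a condition on a vector $\nu$ of broadcast budgets.

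**Lemma 1.** *For $\nu\in(0,\infty)^n$, the following are equivalent.*

(a) *$\Phi(f)^2\le\sum_i\nu_id_i(Lf)_i^2$ for all $f$.*

(b) *$b^\top f\le\big(\sum_i\nu_ib_i^2/d_i\big)^{1/2}\,\Phi(f)$ for all $f$ and all $b$ with $\mathbf 1^\top b=0$.*

(c) *For every $f$ there is $\bar f\in\mathbb R$ with $\sum_i(d_i/\nu_i)(f_i-\bar f)^2\le\Phi(f)^2$.*

*Proof.* Assume (a) and write $b=DLg$. Then $b^\top f\le\Phi(g)\Phi(f)$, and (a) applied to $g$ gives (b).

Assume (b), and choose $\bar f$ so that the numbers $b_i=d_i(f_i-\bar f)/\nu_i$ sum to zero. Both $b^\top f$ and $\sum_i\nu_ib_i^2/d_i$ then equal the left side of (c), so (c) follows.

Finally, applying Cauchy–Schwarz to $\Phi(f)^2=\sum_id_i(Lf)_i(f_i-\bar f)$ shows that (c) implies (a). ∎

We call $\nu$ *admissible* if $\nu\ge\mathbf 1$ and these conditions hold. Condition (a) is the linear matrix inequality $DL\preceq L^\top D\,\mathrm{diag}(\nu)L$. Thus
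$$\Gamma(R)=\min\Big\{\sum_i\nu_i:\ \nu\text{ admissible},\ \nu\le R\mathbf 1\Big\},\qquad \Gamma=\Gamma(\infty), \tag{4}$$
are values of semidefinite programs that depend only on the graph. A constant vector $\nu=R\mathbf 1$ is admissible exactly when $R\ge\max\{1,1/\lambda_1\}$. For smaller $R$ the program is infeasible and $\Gamma(R)=\infty$.

## IV. Individual Sampling Period Ratios

### A. Choosing the ratios

Given an admissible $\nu$ and an integer $R\ge\max_i\nu_i$, we build a schedule in three steps.

1. Put $w_i=1/\nu_i$ and smooth these weights along the graph:
$$\tilde w=\sum_{m\ge0}2^{-m-1}P^mw,\qquad p_i=\lceil2R\tilde w_i\rceil .$$
2. Choose colors $\chi_i\in\{0,1\}$ so that at most half of the neighbors of each agent share its color. Any locally maximal cut has this property.
3. With $W=h+\lceil3/\epsilon\rceil$, set
$$N_i=2p_iW,\qquad \phi_i=\chi_iW. \tag{5}$$

The series in the first step is Rubio de Francia's iteration [12]. It prevents a frequently transmitting agent from having many much slower neighbors. The colors damp the oscillation caused by simultaneous updates.

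**Theorem 2.** *Under Assumptions 1 and 2, the schedule (5) has $N_i\ge RH/\nu_i$ for all $i$. For all $x(0)$ and $k$, it satisfies*
$$\Phi(x(k))\le2\exp\Big(-\frac{c_0\,k}{RH}\Big)\,\Phi(x(0)).$$

*Proof.* See Appendix B. ∎

### B. Optimality among all schedules

An event-triggered rule can distribute its broadcasts differently for each initial state. The next theorem shows that a single distribution is enough, and it solves Problem 1.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

(i) *If $(K,B)$ is achievable, then $\Gamma(128K/H)\le52B$.*

(ii) *If $R$ and $\Gamma(R)$ are finite, then a periodic schedule achieves $(CRH,\,C\,\Gamma(R))$.*

*Consequently, whenever $(K,B)$ is achievable, one fixed periodic schedule achieves $(CK,CB)$.*

*Proof.* See Appendix C. ∎

In particular, the least number of broadcasts is $\Theta(\Gamma)$ for every gain and delay. The gain and the delay enter the trade-off only through the time unit $H$.

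**Remark 1.** Budgets can also be matched agent by agent. Suppose that for every $x(0)$, halving is possible by time $K$ with at most $\beta_i$ broadcasts by agent $i$. By (3) and Corollary 1, the vector $\nu_i=\min\{4\beta_i,32K/H\}$ is admissible. Theorem 2 then gives halving in time $O(K)$ with $O(\beta_i)$ broadcasts by agent $i$.

**Remark 2.** The simulations in [1] use the spread $\mathrm{sp}(f)=\max_if_i-\min_if_i$, which satisfies $n^{-1/2}\mathrm{sp}(f)\le\Phi(f)\le n\,\mathrm{sp}(f)$. A rule that always shrinks the spread by a factor $\delta\le n^{-3/2}/2$ therefore halves $\Phi$. By Theorems 2 and 3, a periodic schedule reaches the same accuracy with $O(\log(1/\delta))$ times as much time and as many broadcasts.

### C. Implications for a common ratio

Let $B_{\rm opt}$ be the least $B$ such that $(K,B)$ is achievable for some $K$. Let $B_{\rm com}$ be the same quantity when only common ratios are allowed. The following theorem solves Problem 2 for gains up to $1/2$.

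**Theorem 4.** *Let Assumptions 1 and 2 hold.*

(i) *If $\epsilon\le1/2$, then $B_{\rm com}=\Theta(n/\lambda_1)$.*

(ii) *Every graph satisfies $1/\lambda_1\le4\Gamma^{7/9}$. Hence, if $\epsilon\le1/2$,*
$$B_{\rm com}\le C\,n^{7/9}B_{\rm opt}.$$

(iii) *For infinitely many $n$ there is a graph on which, for all $\epsilon$ and $h$, we have $B_{\rm com}\ge c\,n^{16/9}$, while a periodic schedule achieves $(CH/\lambda_1,\,Cn)$.*

*Proof.* Parts (i) and (ii) are proved in Appendix D. Part (iii) is Example 1 below. ∎

By Corollary 1, the schedule in (iii) also has the optimal order of convergence time.

## V. Examples

**Example 1 (largest saving).** Fix an integer $t\ge2$. Attach $t^9$ leaves to a hub $o$. Join $o$ by a path with $t^3$ edges to one vertex of a clique on $t^2$ vertices. Then $t^9\le n\le2t^9$.

Let $U$ consist of the clique and the interior of the path, so that $\sum_{i\in U}\sqrt{d_i}\le3t^3$. Put $\nu_i=6t^6\sqrt{d_i}$ on $U$ and $\nu_i=1$ elsewhere. We check Lemma 1(c) with $\bar f=f_o$.

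Write $\Phi(f)^2=E'+E''$, where $E'$ collects the leaf edges. The leaves contribute exactly $E'$ to the sum in (c). Each $i\in U$ is within distance $2t^3$ of $o$, so $(f_i-f_o)^2\le2t^3E''$. Thus $U$ contributes at most
$$\frac{3t^3}{6t^6}\cdot2t^3E''=E''.$$
Hence $\nu$ is admissible and $\Gamma(6t^7)\le19n$.

Now let $f$ vanish on the hub and the leaves, grow by one along each edge of the path, and equal $t^3$ on the clique. Then $\Phi(f)^2=t^3$. The leaves and the clique each have total degree at least $t^4/2$, so $\|f-\bar f\mathbf 1\|_D^2\ge t^{10}/8$ for every $\bar f$. Therefore
$$1/\lambda_1\ge t^7/8\ge c\,n^{7/9}.$$
Corollary 1 and Theorem 3(ii) now give Theorem 4(iii).

**Example 2 (no saving).** On a vertex-transitive graph, averaging an admissible $\nu$ over the automorphisms gives a constant admissible vector. Hence $\Gamma=n\max\{1,1/\lambda_1\}$. For $\epsilon\le1/2$, the best common ratio thus minimizes the number of broadcasts among all schedules, up to an absolute constant. This covers cycles, tori and hypercubes.

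**Example 3 (a deadline costs broadcasts).** Join a hub with $t^7$ leaves by one edge to a clique on $t^4$ vertices. Take $\nu_i=2t^6\sqrt{d_i}$ on the clique and $\nu_i=1$ elsewhere. The argument of Example 1 gives $\Gamma=O(t^{12})$.

Next, let $\bar f$ be the mean of $f$ on the clique. The clique contributes at most $\Phi(f)^2$ to $\|f-\bar f\mathbf 1\|_D^2$, and every other vertex has $|f_i-\bar f|\le3\Phi(f)$. So $1/\lambda_1=O(t^7)$, and a deadline of order $t^7H$ can be met.

Finally, apply Lemma 1(c) to the indicator of the clique. It forces $\sum_id_i/\nu_i\le4$ over the clique or over the leaves. Hence $\max_i\nu_i\ge t^8/8$ or $\sum_i\nu_i\ge t^{14}/4$. By Theorem 3, any deadline below $c\,t^8H$ requires $\Omega(t^{14})$ broadcasts, although $O(t^{12})$ suffice without a deadline.

## VI. Conclusion

For the delayed dual-rate controller on a connected undirected graph, the program (4) determines, up to absolute constants, the time and the broadcasts needed to halve the edge disagreement in the worst case. Individual periodic sampling attains this limit. For gains up to $1/2$, the largest saving over a common ratio has order $n^{7/9}$.

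Several questions remain. Our constants are not optimized, and the ratios are computed offline from the whole graph. The lower bounds concern a fixed accuracy and the worst initial state. They do not show that the factor $\log(1/\delta)$ in Remark 2 is necessary, and they do not exclude large gains from event triggering on particular initial states. Directed graphs would also need new ideas, since the proofs rely on the symmetry of $A$.

## Appendix

### A. Proof of Theorem 1

If $K\le h$, then $x(K)=f$ and the claim is trivial. So let $K>h$. Put $g=|Lf|$ and $m_i=\min\{B_i(K),4K/H\}$. Call agent $i$ *slow* if $m_i=B_i(K)$, and *fast* otherwise.

*Step 1: a monotone comparison system.* Let $z(0)=0$ and $v(k)=Pz(k)+g$. For $0\le k<K$, define $z(k+1)$ as follows.

- For slow $i$, let $z_i(k+1)=v_i(k)$ if $k+1\in S_i\cup\{K\}$, and $z_i(k+1)=z_i(k)$ otherwise.
- For fast $i$, let $z_i(k+1)=0$ if $k<h$, and $z_i(k+1)=qz_i(k)+\epsilon v_i(k-h)$ otherwise.

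Suppose $z(0)\le\dots\le z(k)$, so that $0\le v(0)\le\dots\le v(k)$. For slow $i$, the entry $z_i(k)$ is zero or an earlier value of $v_i$. For fast $i$, it is a convex combination of zero and values $v_i(s)$ with $s<k-h$. By induction,
$$z(k)\le z(k+1)\le v(k),\qquad\text{and}\qquad z_i(k+1)\le v_i(k-h)\ \text{ for fast } i \text{ and } k\ge h. \tag{6}$$

Let $e=x-f$ and $\hat e=y-f$. Then $e(k)=0$ for $k\le h$, and (1) gives
$$e(k+1)=qe(k)+\epsilon\big(P\hat e(k-h)-Lf\big),\qquad k\ge h .$$
We claim that $|\hat e(k)|\le z(k)$. If this holds up to time $k$, then $|e(s+1)|\le q|e(s)|+\epsilon v(s-h)$ for $h\le s\le k$. It follows that $|e_i(k+1)|\le v_i(k)$ for all $i$, and $|e_i(k+1)|\le z_i(k+1)$ for fast $i$.

This proves the claim at time $k+1$ for the agents that broadcast then. For the others, $\hat e_i$ is unchanged and $z_i$ has not decreased. Since every slow entry of $z$ is refreshed at time $K$, the same estimates give
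$$|e(K)|\le z(K). \tag{7}$$

*Step 2: an energy inequality.* Let $J(z)=2g^\top Dz-\Phi(z)^2$ and $\delta(k)=z(k+1)-z(k)$. By (6), we have $0\le\delta(k)\le v(k)-z(k)$. As $\delta(k)$ is nonnegative, $\Phi(\delta(k))^2\le\|\delta(k)\|_D^2$. Hence
$$J(z(k+1))-J(z(k))=2\delta(k)^\top D\big(v(k)-z(k)\big)-\Phi(\delta(k))^2\ge\delta(k)^\top D\big(v(k)-z(k)\big).$$
Summing over $k$ gives
$$\sum_id_iI_i\le2g^\top Dz(K),\qquad I_i:=\sum_{k<K}\delta_i(k)\big(v_i(k)-z_i(k)\big). \tag{8}$$

*Step 3: $I_i\ge z_i(K)^2/m_i$ for every $i$.* If $i$ is slow, at most $B_i(K)$ of the increments $\delta_i(k)$ are nonzero, and $I_i=\sum_k\delta_i(k)^2$. Cauchy–Schwarz gives the claim.

If $i$ is fast and $\epsilon h\le1$, then $\epsilon\le2/H$ and $\delta_i(k)\le\epsilon(v_i(k)-z_i(k))$. So $I_i\ge z_i(K)^2/(\epsilon K)\ge z_i(K)^2H/(2K)$.

If $i$ is fast and $\epsilon h>1$, then $H<2h$. Split $\{h,\dots,K-1\}$ into at most $K/(h+1)$ blocks of at most $h+1$ consecutive integers. For $k$ in a block with last element $k^*$, (6) gives $v_i(k)\ge v_i(k^*-h)\ge z_i(k^*+1)$. Thus
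$$v_i(k)-z_i(k)\ge\sum_{s=k}^{k^*}\delta_i(s).$$
Each block therefore contributes to $I_i$ at least half the square of its total increment. Cauchy–Schwarz over the blocks yields $I_i\ge z_i(K)^2(h+1)/(2K)\ge z_i(K)^2H/(4K)$.

*Step 4: conclusion.* Let $X=g^\top Dz(K)$. By Cauchy–Schwarz, Step 3 and (8),
$$X^2\le\Big(\sum_im_id_ig_i^2\Big)\sum_i\frac{d_iz_i(K)^2}{m_i}\le2X\sum_im_id_ig_i^2 .$$
So $X\le2\sum_im_id_ig_i^2$. Together with (7), this gives
$$\Phi(f)\Phi(x(K))\ge f^\top DL\,x(K)=\Phi(f)^2+(Lf)^\top De(K)\ge\Phi(f)^2-2\sum_im_id_ig_i^2. \qquad∎$$

### B. Proof of Theorem 2

*Step 1: the smoothed weights.* For a weight vector $a$ with $0\le a\le\mathbf 1$, write $[f]_a^2=\sum_id_ia_if_i^2$. Then $[f]_{Pa}^2=\sum_i\sum_{j\sim i}a_if_j^2$. Writing $f_j=f_i+(f_j-f_i)$ and using the triangle inequality gives
$$[f]_{Pa}\le[f]_a+\sqrt2\,\Phi(f).$$
With $\bar f$ from Lemma 1(c), we get $[f-\bar f\mathbf 1]_{P^mw}\le(1+\sqrt2m)\Phi(f)$ for all $m$. Since $\sum_m2^{-m-1}(1+\sqrt2m)^2=7+2\sqrt2<10$, it follows that
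$$[f-\bar f\mathbf 1]_{\tilde w}^2\le10\,\Phi(f)^2 .$$

We also have $w/2\le\tilde w\le\mathbf 1$ and $P\tilde w\le2\tilde w$. In particular $2R\tilde w_i\ge1$, so $2R\tilde w_i\le p_i\le4R\tilde w_i$. Hence the vector with entries $40R/p_i$ satisfies Lemma 1(c), and therefore Lemma 1(a). In summary,
$$\frac R{\nu_i}\le p_i\le4R,\qquad Pp\le4p,\qquad \Phi(f)^2\le40R\sum_i\frac{d_i(Lf)_i^2}{p_i}. \tag{9}$$
As $H\le W\le4H$, the bound $N_i\ge RH/\nu_i$ follows.

*Step 2: a Lyapunov function.* Broadcasts occur only at the times $lW$, which we call slots. Put $y^l=y(lW)$ and, for $l\ge1$,
$$\Delta^l=y^l-y^{l-1},\qquad \rho^l=x(lW)-Py^{l-1},\qquad \omega_l=\|\Delta^l\|_D^2+\|\rho^l\|_D^2 .$$
Let $\eta=q^{W-h}\le e^{-3}<1/10$. After slot $l\ge1$, the recursion (1) uses $y^{l-1}$ for $h$ steps and then $y^l$ for $W-h$ steps. Therefore
$$\rho^1=\eta Lx(0),\qquad \rho^{l+1}=\eta\big(q^h\rho^l-P\Delta^l\big),\qquad \|\rho^{l+1}\|_D^2\le\omega_l/50. \tag{10}$$

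If agent $i$ broadcasts in slot $l\ge1$, then $\Delta^l_i=\rho_i^l-(Ly^{l-1})_i$. Otherwise $\Delta_i^l=0$. All agents broadcasting in this slot have the same color, so $\Phi(\Delta^l)^2\le\frac32\|\Delta^l\|_D^2$. Hence
$$\Phi(y^l)^2-\Phi(y^{l-1})^2=2(\Delta^l)^\top D(\rho^l-\Delta^l)+\Phi(\Delta^l)^2\le4\|\rho^l\|_D^2-\tfrac14\|\Delta^l\|_D^2 .$$
Define $V_l=\Phi(y^l)^2+5\|\rho^{l+1}\|_D^2$. With (10) we obtain
$$V_l\le V_{l-1}-\omega_l/7,\qquad V_0\le1.1\,\Phi(x(0))^2. \tag{11}$$

*Step 3: the dissipation controls the energy.* Fix an integer $a\ge0$ and let $a+8R<l\le a+9R$. Let $\tau$ be the last slot up to $l$ in which agent $i$ broadcasts. Then $\tau>l-2p_i>a$, and
$$(Ly^l)_i=\rho_i^\tau-\frac1{d_i}\sum_{j\sim i}\sum_{s=\tau}^l\Delta_j^s .$$
Agent $j$ broadcasts at most $1+p_i/p_j$ times in the slots $\tau,\dots,l$. Applying Cauchy–Schwarz twice gives
$$d_i(Ly^l)_i^2\le2d_i(\rho_i^\tau)^2+2\sum_{j\sim i}\Big(1+\frac{p_i}{p_j}\Big)\sum_{s=\tau}^l(\Delta_j^s)^2 .$$

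Now divide by $p_i$ and sum over $i$ and $l$. For fixed $i$, each slot appears on the right for at most $2p_i$ values of $l$. By (9), $\sum_{i\sim j}(1+p_i/p_j)\le5d_j$. Thus
$$\sum_{l=a+8R+1}^{a+9R}\ \sum_i\frac{d_i(Ly^l)_i^2}{p_i}\le20\sum_{s=a+1}^{a+9R}\omega_s .$$
Combining this with (9), (10) and (11),
$$R\,V_{a+9R}\le\sum_{l=a+8R+1}^{a+9R}V_l\le801R\sum_{s=a+1}^{a+9R}\omega_s\le5607R\,(V_a-V_{a+9R}).$$
So $V_{a+9R}\le\theta V_a$, where $\theta=5607/5608$.

*Step 4: return to the states.* For $k\le W$, the state $x(k)$ is a convex combination of $x(0)$ and $Px(0)$. Hence $\Phi(x(k))\le\Phi(x(0))$.

For $(l+1)W\le k\le(l+2)W$ with $l\ge0$, the state is a convex combination of $Py^l+\rho^{l+1}$, $Py^l$ and $Py^{l+1}$. Since
$$\big(\Phi(y^l)+\sqrt2\|\rho^{l+1}\|_D\big)^2\le1.4\,V_l,$$
we get $\Phi(x(k))^2\le1.4\,V_l\le1.54\,\theta^{\lfloor l/(9R)\rfloor}\Phi(x(0))^2$.

Using $W\le4H$, both cases give $\Phi(x(k))^2\le4\,\theta^{k/(36RH)}\Phi(x(0))^2$. ∎

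### C. Proof of Theorem 3

We use Nesterov's $\pi/2$ theorem [13]. It states that, for a positive semidefinite matrix $M$,
$$\max\{\mathrm{tr}(MX):X\succeq0,\ X_{ii}=1\text{ for all }i\}\le\frac\pi2\max_{s\in\{\pm1\}^n}s^\top Ms .$$
By semidefinite duality, there is then a vector $\mu\ge0$ with $M\preceq\mathrm{diag}(\mu)$ and with $\sum_i\mu_i$ at most the right side. This is a form of the Grothendieck–Pietsch factorization.

*Part (i).* Let $r=4K/H$, and define a norm on $\mathbb R^n$ by
$$\|s\|_*^2=\max\Big\{\sum_im_is_i^2:\ 0\le m_i\le r,\ \sum_im_i\le B\Big\}.$$
The range of $D^{1/2}L$ is the hyperplane $Z=\{s:\psi(s)=0\}$, where $\psi(s)=\sum_i\sqrt{d_i}\,s_i$. The formula $Q(D^{1/2}Lf)=\Phi(f)^2$ defines a positive semidefinite quadratic form on $Z$. By (3), we have $Q(s)\le4\|s\|_*^2$ on $Z$.

Let $s^0$ maximize $\psi$ on the unit ball of $\|\cdot\|_*$, and set $\Pi s=s-\psi(s)s^0/\psi(s^0)$. Then $\Pi$ is a projection onto $Z$ with $\|\Pi s\|_*\le2\|s\|_*$. Define the symmetric matrix $M\succeq0$ by $s^\top Ms=Q(\Pi s)$. For all $s\in\mathbb R^n$,
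$$s^\top Ms\le16\|s\|_*^2\le16\min\big\{r\|s\|_2^2,\ B\|s\|_\infty^2\big\}.$$
The second bound yields $\mu$ with $M\preceq\mathrm{diag}(\mu)$ and $\sum_i\mu_i\le8\pi B$. The first yields $M\preceq16rI$.

Split $s=s'+s''$, where $s'$ retains the coordinates with $\mu_i\le16r$. Then
$$s^\top Ms\le2s'^\top Ms'+2s''^\top Ms''\le2\sum_i\min\{\mu_i,16r\}\,s_i^2 .$$
Restricting to $Z$ shows that $\nu_i=\max\{1,\,2\min\{\mu_i,16r\}\}$ is admissible. Corollary 1 gives $32r\ge1$, so $\nu_i\le32r=128K/H$. Since $B\ge n$, we also have $\sum_i\nu_i\le n+16\pi B\le52B$.

*Part (ii).* Apply Theorem 2 to an optimal $\nu$ in (4), with the integer $\lceil R\rceil\le2R$. The disagreement is halved at a time $k=O(RH)$. By then, agent $i$ has made at most $2+k/N_i=O(\nu_i)$ broadcasts.

The last assertion of the theorem follows by taking $R=128K/H$. ∎

### D. Proof of Theorem 4(i) and (ii)

*Part (i).* The lower bound is Corollary 1. For the upper bound, let $m$ be the least integer with $\kappa:=q^m\le1/2$. Since $q\ge1/2$, we have $\kappa>1/4$. Take $N=h+m$ and put $\kappa'=q^N\le\kappa$.

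Let $\alpha(l)$ be the coefficient of $x(lN)$ along an eigenvector for $\lambda_i\ne0$, and put $\beta=1-\lambda_i$. Then $|\alpha(1)|\le|\alpha(0)|$ and, as in [1],
$$\alpha(l+1)=\big(\kappa'+\beta(1-\kappa)\big)\alpha(l)+\beta(\kappa-\kappa')\alpha(l-1),\qquad l\ge1 .$$

If $\beta\ge0$, both coefficients are nonnegative, and their sum is $1-\lambda_i(1-\kappa')\le1-\lambda_1/2$. So $|\alpha(l)|\le(1-\lambda_1/2)^{\lfloor l/2\rfloor}|\alpha(0)|$.

If $\beta<0$, the two characteristic roots have product in $[0,1/2]$ and sum in $[-3/4,1/2]$. Whether real or complex, both have modulus at most $3/4$. So $|\alpha(l)|\le(1+3l)(3/4)^l|\alpha(0)|$.

The eigenvectors can be chosen orthogonal for the form $\Phi^2$, and $1/\lambda_1\ge1/2$. Hence $O(1/\lambda_1)$ rounds of $n$ broadcasts halve $\Phi$.

*Part (ii).* We use a Nash-type inequality. Let $v$ be an eigenvector for $\lambda_1$ and let $S=\{i:v_i>0\}$. Replacing $v$ by $-v$ if necessary, we may assume
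$$\sum_{i\in S}\sqrt{d_i}\le\sum_{i\notin S}\sqrt{d_i}.$$
Let $f=\max\{v,0\}$, scaled so that $\Phi(f)=1$. On $S$ we have $Lf\le\lambda_1f$, so $1/\lambda_1\le\|f\|_D^2$. Put $F=\sum_i\sqrt{d_i}f_i$ and $f_{\max}=\max_if_i$. We need three estimates.

First, choose $b$ with $b_i=\sqrt{d_i}$ on $S$, $|b_i|\le\sqrt{d_i}$ elsewhere, and $\mathbf 1^\top b=0$. Lemma 1(b), applied with an optimal $\nu$, gives $F\le\sqrt\Gamma$.

Second, follow a simple path from a maximizer of $f$ towards a vertex outside $S$. Stop at the first vertex where $f\le f_{\max}/2$, and let $\ell$ be the number of edges used. Cauchy–Schwarz gives $\ell\ge f_{\max}^2/4$. The first $\ell$ vertices give $F\ge\ell f_{\max}/2$. Thus $f_{\max}\le2F^{1/3}$.

Third, using $\min\{a,a'\}\le a^{2/3}a'^{1/3}$, every vertex $i$ satisfies
$$\sum_{j\sim i,\ d_j\ge d_i}f_j\le\min\Big\{d_if_{\max},\ \frac F{\sqrt{d_i}}\Big\}\le\sqrt{d_i}\,f_{\max}^{2/3}F^{1/3}.$$

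Charge each edge to an endpoint of smaller degree. The three estimates then give
$$\frac1{\lambda_1}\le\|f\|_D^2=1+2\sum_{\{i,j\}\in\mathcal E}f_if_j\le1+2f_{\max}^{2/3}F^{4/3}\le1+2^{5/3}\Gamma^{7/9}\le4\Gamma^{7/9},$$
where the last step uses $\Gamma\ge n\ge2$.

Finally, Theorem 3(i) gives $B_{\rm opt}\ge\Gamma/52$. With part (i), for $\epsilon\le1/2$,
$$\frac{B_{\rm com}}{B_{\rm opt}}\le\frac{Cn}{\lambda_1\Gamma}\le4Cn\,\Gamma^{-2/9}\le4Cn^{7/9}. \qquad∎$$
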